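# Interactive fixed effects as bad controls: Where does the estimator go?

Claude

*Autonomous unpublished manuscript*

**Abstract:** When treatment effects have a factor structure, the interactive fixed effects (IFE) estimator is known to converge to their common component rather than to their average. That result requires a treatment dummy that is not collinear with the factors and a treated share that does not vanish. We study the estimator without these conditions, for iid errors and panel dimensions $N$ and $T$ of the same order. We give a necessary and sufficient condition for convergence to the common component, which also allows for redundant factors. With unit-specific or period-specific effects the estimator has a Cauchy limit, and with the sum of the two it diverges at rate $\sqrt{NT}$. The bad-control problem also survives a vanishing treated share. It sets in at a sharp threshold, at which the number of treated cells is of order $\sqrt{NT}$.

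## 1 Introduction

Policy evaluations often replace parallel trends with a factor model for untreated outcomes, and then apply the IFE estimator of Bai (2009) to a treatment dummy. Cardoso, Ferman and Fernandes (2026, henceforth CFF) identify a danger in this practice. If the effects have a factor structure of their own, $\alpha_{it}=\gamma+\lambda_{\alpha,i}'F_{\alpha,t}$, the estimated factors pick it up. Their Proposition 1 shows that the estimator then converges to $\gamma$ instead of the average treatment effect on the treated (ATT).

Their argument needs three things. The dummy must keep some variation after all factors and loadings are partialled out, the treated share must not vanish, and the number of fitted factors must be correct. The first requirement excludes the most familiar kinds of heterogeneity: unit-specific effects, period-specific effects, and their sum. CFF explore the first two kinds by simulation only.

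We relax all three requirements. Proposition 1 gives a necessary and sufficient condition for convergence to $\gamma$. Proposition 2 derives limit distributions, which are normal, Cauchy or reciprocal normal in the leading cases. Proposition 3 locates the point at which a small treated group starts to create a bad control, including the constant.

These results complement the existing theory. Moon and Weidner (2015) allow redundant factors, but explicitly exclude low-rank regressors such as a policy dummy. Moon and Weidner (2017) admit low-rank regressors under a known number of factors and non-collinearity. Juodis and Weidner (2026) obtain a convex average of heterogeneous effects when the regressor has idiosyncratic variation, which a block dummy lacks. Armstrong, Weidner and Zeleneev (2022) study the bias that weak factors cause for a homogeneous slope.

Several ideas come from other settings. The Cauchy limit parallels that of LIML without identification (Phillips, 1984), and our drifting sequences follow Staiger and Stock (1997). The algebra of the additive case is that of Tukey (1949) and of the shifted multiplicative model of Seyedsadr and Cornelius (1992). The detection threshold for a low-rank signal is due to Baik, Ben Arous and Péché (2005), Benaych-Georges and Nadakuditi (2012) and Onatski (2012). Our proofs adapt resolvent arguments of the kind in Bloemendal et al. (2016) and the objective-function expansions of Moon and Weidner (2015, 2017). We make both uniform in the coefficient, which here may be unbounded.

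Section 2 describes the model and Section 3 states the results. Section 4 works out three examples, and Section 5 concludes. Appendix A contains the proofs.

## 2 Setting

Let $d\in\{0,1\}^N$ mark the $N_1$ treated units, let $\tau\in\{0,1\}^T$ mark the $T_1$ treated periods, and set $D=d\tau'$. The matrix $A$ has entries $\alpha_{it}d_i\tau_t$. The ATT $\bar\alpha$ is the average of $\alpha_{it}$ over the $m=N_1T_1$ treated cells. We write $n=\sqrt{NT}$.

**Assumption 1 (Sampling).** *The $N\times T$ outcome matrix is $Y=\Lambda_0F_0'+A+E$, where $\Lambda_0$ and $F_0$ have $k_0$ columns. Only $E$ is random, and the other terms may depend on $(N,T)$. The ratio $N/T$ has a positive and finite limit as $N,T\to\infty$.*

**Assumption 2 (Idiosyncratic errors).** *The entries $e_{it}$ of $E$ are iid draws from a fixed law with mean zero, variance $\sigma^2>0$ and finite moments of all orders.*

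We write $s_j(X)$ for the $j$th largest singular value of $X$ and $X^+$ for its pseudoinverse. The spectral norm is $\|X\|$, and $\|X\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The projection on the columns of $X$ is $P_X=I-M_X$. A matrix with a fixed number of columns is *regular* if its entries are bounded and $X'X$, divided by the number of rows, has eigenvalues bounded away from zero.

## 3 The IFE estimator

With a fixed number $R\ge1$ of factors, the IFE estimator $\hat\alpha$ minimizes
$$\mathrm{SSE}(\alpha)=Q_R(Y-\alpha D),\qquad Q_R(X)=\sum_{j>R}s_j(X)^2 .$$
This function has the same finite limit at $\pm\infty$ (Lemma A.1). We therefore let $\hat\alpha$ be any measurable global minimizer on $\mathbb R\cup\{\infty\}$, with $1/\infty=0$.

### 3.1 Convergence to the common effect

**Assumption 3 (Extended factor structure).** *We have $\Lambda_0F_0'+A=\gamma D+\Gamma$, where $\Gamma=\Lambda F'$ and $\Lambda$, $F$ are regular with $k\ge1$ columns. The shares $N_1/N$ and $T_1/T$ are bounded away from zero.*

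This corresponds to parts (i) and (ii) of Assumption 3 in CFF. We drop their part (iii). To measure collinearity, let
$$\tilde d=M_\Lambda d,\qquad \tilde\tau=M_F\tau,\qquad p=\|\tilde d\|/\sqrt N,\qquad q=\|\tilde\tau\|/\sqrt T .$$
The quantity that part (iii) requires to be positive equals $p^2q^2$.

**Proposition 1 (Exact condition).** *Let Assumptions 1 to 3 hold and let $R\ge k$. Then $\hat\alpha-\gamma\xrightarrow{p}0$ if and only if*
$$(NT)^{3/4}\,pq\min(p,q)\to\infty .\tag{1}$$

Positivity of $pq$ in every sample is thus not enough, and a positive lower bound is far more than is needed. If $p$ stays away from zero, the condition is $q\gg(NT)^{-3/8}$. If $p$ and $q$ are of the same order, it is $p\gg(NT)^{-1/4}$.

It may seem odd that $R>k$ is allowed, because a redundant factor can absorb the rank-one matrix $D$ whatever its coefficient. The explanation lies in the noise. A factor that fits a strong signal also removes about $\sigma^2(N+T)$ of noise from SSE. An idle factor removes $\sigma^2(\sqrt N+\sqrt T)^2$. Occupying a factor therefore costs $2\sigma^2n$, and least squares favors the values of $\alpha$ that leave a signal of lowest rank.

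### 3.2 Limit distributions

Define $g=(\Gamma^+)'\tau$, $h=\Gamma^+d$ and $\kappa=\tau'\Gamma^+d$. Then $\kappa$ is bounded, $\|g\|\asymp N^{-1/2}$ when $q\to0$, and $\|h\|\asymp T^{-1/2}$ when $p\to0$. Below, $Z,Z_1,Z_2$ are independent standard normal variables.

**Proposition 2 (Limit laws).** *Let Assumptions 1 to 3 hold.*

*(a) If $p$ and $q$ are bounded away from zero and $R\ge k$, then $npq(\hat\alpha-\gamma)/\sigma\Rightarrow Z$.*

*(b) If $p$ is bounded away from zero, $\sqrt T q^2/(2\sigma^2\|g\|^2)\to\mu\in[0,\infty)$ and $R\ge k$, then*
$$\frac{(\hat\alpha-\gamma)^{-1}-\kappa}{\|\tilde d\|\,\|g\|}\Rightarrow\cot\Big(\tfrac12\arg(\mu+Z_1+\mathrm iZ_2)\Big).$$
*The limit is standard Cauchy when $\mu=0$. The same holds with $(p,q,g,\tilde d,T)$ replaced by $(q,p,h,\tilde\tau,N)$.*

*(c) If $p=q=0$ and $R\ge k-1$, then*
$$\frac{(\hat\alpha-\gamma)^{-1}-\kappa}{\sigma\|g\|\,\|h\|}\Rightarrow Z .$$

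For $R=k$, part (a) is the usual limit of Bai (2009) and Moon and Weidner (2017). In part (b), the fit to the signal barely depends on $\alpha$, so the noise selects the estimate. In part (c), the signal loses one rank at $\alpha=\gamma+1/\kappa$. When $\kappa=0$ this point lies at infinity, and $|\hat\alpha-\gamma|$ is of exact order $\sqrt{NT}$.

### 3.3 Negligible treatments

We now drop Assumption 3. Let $A^\perp=M_{\Lambda_0}AM_{F_0}$ and $D^\perp=M_{\Lambda_0}DM_{F_0}$.

**Assumption 4 (Few treated cells).** *The matrices $\Lambda_0$ and $F_0$ are regular, and $A$ has bounded entries and bounded rank. Moreover, $m\to\infty$ and $\|D^\perp\|^2/m$ is bounded away from zero.*

Define
$$\alpha^*=\frac{\langle D^\perp,A\rangle}{\|D^\perp\|^2},\qquad K=\frac{A^\perp-\alpha^*D^\perp}{\sigma(NT)^{1/4}} .$$
Thus $\alpha^*$ is the target of an oracle regression that controls for the untreated factors and loadings only. If $N_1/N\to0$ and $T_1/T\to0$, regularity makes $\|D^\perp-D\|_F$ and $\|A^\perp-A\|_F$ of order $o(\sqrt m)$. In that case $\alpha^*-\bar\alpha\to0$.

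**Proposition 3 (Threshold for bad controls).** *Let Assumptions 1, 2 and 4 hold and let $R>k_0$.*

*(a) If $m=O(n)$ and $\limsup\|K\|<1$, then $\hat\alpha-\alpha^*=O_p(m^{-1/2})$.*

*(b) Let $m=O(n)$ and $\liminf\|K\|>1$, and let either $R=k_0+1$ or $s_2(K)\le1$. Suppose that a leading pair of unit singular vectors $(\xi,\zeta)$ of $K$ satisfies $\liminf|\xi'D^\perp\zeta|/\|D^\perp\|>0$. Then $\Pr(|\hat\alpha-\alpha^*|>\delta)\to1$ for some $\delta>0$.*

*(c) Let $m/n\to\infty$ and $A=\gamma D+\Lambda_\alpha F_\alpha'$, with $k_\alpha\le R-k_0$ factors. Suppose that $(\Lambda_0/\sqrt N,\Lambda_\alpha/\sqrt{N_1},d/\sqrt{N_1})$ and $(F_0/\sqrt T,F_\alpha/\sqrt{T_1},\tau/\sqrt{T_1})$ have smallest singular values bounded away from zero. Then $\hat\alpha-\gamma=o_p(\sqrt{n/m})$.*

CFF remark that the bad control disappears when the treated share becomes negligible. For a fixed $R\ge k_0+k_\alpha$, part (c) shows that it persists in full as long as the share $m/(NT)$ is large relative to $(NT)^{-1/2}$. Parts (a) and (b) show that the transition occurs at $\|K\|=1$.

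**Remark 1 (Moments).** Moments beyond the fourth enter only through Lemma A.4, which handles idle factors. A finite fourth moment, as in CFF, therefore suffices for Propositions 1, 2(a) and 2(b) when $R=k$. It also suffices for Propositions 3(b) and 3(c).

## 4 Illustrations

In the first two examples the treated shares do not vanish and $R\ge k_0+1$ is arbitrary. The vectors $\phi$ and $\psi$ are zero outside the treated units and periods. We write $\phi^\perp=M_{(\Lambda_0,d)}\phi$ and $\psi^\perp=M_{(F_0,\tau)}\psi$.

**Unit-specific effects.** Let $\alpha_{it}=\phi_i$, with $(\Lambda_0,d,\phi)$ and $(F_0,\tau)$ regular. Take $\gamma=\alpha^*$, $\Lambda=(\Lambda_0,\phi-\alpha^*d)$ and $F=(F_0,\tau)$. Then $q=0$, $g=\phi^\perp/\|\phi^\perp\|^2$, $\kappa=0$ and $\tilde d=M_{\Lambda_0}d$. The reciprocal of a standard Cauchy variable is standard Cauchy, so Proposition 2(b) gives
$$\frac{\|M_{\Lambda_0}d\|}{\|\phi^\perp\|}\,(\hat\alpha-\alpha^*)\Rightarrow\text{standard Cauchy}.$$
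For $k_0=0$, the center is the ATT and the scale is the standard deviation of the treated units' effects. Neither a larger panel nor a smaller $\sigma$ reduces the dispersion. Period-specific effects behave in the same way.

**Additive effects.** Let $\alpha_{it}=\phi_i+\psi_t$, with $\Lambda=(\Lambda_0,\phi,d)$ and $F=(F_0,\tau,\psi)$ regular. Now $\gamma=p=q=\kappa=0$, the vector $g$ is as above, and $h=\psi^\perp/\|\psi^\perp\|^2$. Proposition 2(c) gives
$$\frac{\sigma\hat\alpha}{\|\phi^\perp\|\,\|\psi^\perp\|}\Rightarrow\frac1Z .$$
Even if every effect lies in $[1,2]$, the estimate is of order $\sqrt{NT}$, and it is negative with probability tending to one half.

**A small treated group.** Let both shares vanish and let $R=k_0+1$. The effect is $a\neq0$ for half of the treated units during half of the treated periods, and zero otherwise. Then $\bar\alpha=a/4$ and $\gamma=0$. In the bases of normalized group indicators,
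$$A-\bar\alpha D=\frac{a\sqrt m}{8}\begin{pmatrix}3&-1\\-1&-1\end{pmatrix}.$$
The last matrix has eigenvalues $1\pm\sqrt5$, and neither eigenvector is orthogonal to $(1,1)'$. Suppose that $a^2m/(\sigma^2n)\to\ell$. By Proposition 3, $\hat\alpha$ is consistent for the ATT if $\ell<8(3-\sqrt5)\approx6.11$ and inconsistent if $\ell$ exceeds this value. It converges to zero if $\ell=\infty$.

## 5 Conclusion

Under Assumptions 1 to 3, condition (1) describes exactly when the bad-control limit of CFF obtains. The simplest forms of heterogeneity violate it, and the estimator then stays random or explodes. This adds to the case for methods that keep treated cells out of the factor estimation, such as that of Xu (2017).

Our results concern the global minimizer, a fixed $R$, iid errors and $N\asymp T$. The last restriction is absent from CFF. Proposition 2 does not give the limit law along every drifting sequence $(p,q)$, although Proposition 1 covers them all.

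## Appendix A. Proofs

We divide $Y$ by $\sigma$, so that $\sigma=1$. The letters $c$ and $C$ denote positive constants, and "wpa1" means with probability approaching one.

Let $\mathcal U\subset\mathbb R^N$ and $\mathcal V\subset\mathbb R^T$ be deterministic subspaces of bounded dimension, with orthonormal bases $U$ and $V$. Let $\mathcal B=\{B:P_UBP_V=B\}$. All stochastic orders are uniform over the stated sets of matrices or coefficients.

Given $r$, we write $B=B_1+B_2$, where $B_1$ collects the $r$ leading terms of the singular value decomposition. The projections on the column and row spaces of $B_1$ are $P_1$ and $P_2$. We set $M_1=P_U-P_1$, $M_2=P_V-P_2$ and $S=\min\{s_r(B),n\}$. For $r=0$ we take $B_1=0$ and $s_0=\infty$.

**Lemma A.1.** *Let $B=L+X$, where $L$ has rank $r$ and $\|X\|\le s_r(L)/4$. Then $\|P_1-P_L\|$ and $\|P_2-P_{L'}\|$ are at most $2\|X\|/s_r(L)$, and $\|B_2-M_LXM_{L'}\|\le8\|X\|^2/s_r(L)$. In particular, $\mathrm{SSE}(\alpha)\to Q_{R-1}(M_dYM_\tau)$ as $|\alpha|\to\infty$.*

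*Proof.* Since $\|B_2\|\le\|X\|$, the matrix $(I-P_1)L=B_2-(I-P_1)X$ has norm at most $2\|X\|$. Hence $\|P_1-P_L\|=\|(I-P_1)P_L\|\le2\|X\|/s_r(L)$, and likewise for $P_2$. Insert these bounds in $B_2=(I-P_1)(L+X)(I-P_2)$. For the last claim, take $L=-\alpha D$ and $X=Y$. ∎

We next collect facts about the noise. Put
$$\Xi_1=EE'-TI,\qquad \Xi_2=E'E-NI,\qquad \Omega=EE'E-(N+T)E .$$
Let $\mathcal H(X)=\begin{pmatrix}0&X\\X'&0\end{pmatrix}$, $H=\mathcal H(E/\sqrt n)$, $W=\mathrm{diag}(U,V)$ and $\mathcal G(z)=W'(z-H)^{-1}W$. Let $\omega=\sqrt{N/T}$ and $z_0=\omega^{1/2}+\omega^{-1/2}$. For $z\ge z_0$, define $x=x(z)\ge1$ and $\Pi(z)$ by
$$z^2=\frac{(x+\omega)(x+1/\omega)}{x},\qquad \Pi(z)=\mathrm{diag}\Big(\frac{z}{x+\omega}I,\ \frac{z}{x+1/\omega}I\Big).$$

**Lemma A.2.** *Fix $j$. Parts (i) and (ii) need only a finite fourth moment.*

*(i) $U'EV=O_p(1)$, and $U'\Xi_1U$ and $V'\Xi_2V$ are $O_p(\sqrt n)$. For deterministic unit vectors $u$ and $v$,*
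$$u'\Omega v=\sum_{i\ne l,\;t\ne s}u_ie_{it}e_{lt}e_{ls}v_s+(\mathbf 1'u)(\mathbf 1'v)\,\mathbb Ee_{11}^3+O_p(\sqrt n).$$
*The sum has variance $(N-1)(T-1)$, and so $U'\Omega V=O_p(n)$.*

*(ii) $s_j(E)/\sqrt n=z_0+o_p(1)$, and $\mathcal G(z)=\Pi(z)+o_p(1)$ uniformly for $z-z_0$ in compact subsets of $(0,\infty)$. Moreover, $U'\Xi_1^2U$ and $V'\Xi_2^2V$ equal $n^2(I+o_p(1))$.*

*(iii) With $\delta_n=n^{-3/5}$, we have $s_j(E)/\sqrt n=z_0+o_p(\delta_n)$ and $\mathcal G(z_0+\delta_n)=\Pi(z_0)+o_p(1)$.*

*Proof.* The first three bounds in (i) follow from Chebyshev's inequality. The monomials in the displayed sum are orthonormal. The rest of $u'\Omega v$ consists of $\sum_{i}\sum_{s\ne t}u_iv_se_{is}(e_{it}^2-1)$, its transposed analogue, and $\sum_{i,t} u_iv_t(e_{it}^3-2e_{it})$. The first two have mean zero and variance $O(n)$. By the von Bahr–Esseen inequality, the third has a central absolute moment of order $4/3$ at most $C\sum|u_iv_t|^{4/3}\le Cn^{2/3}$.

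For (ii) and (iii) we use two published results about $X=E/\sqrt n$.

- With a finite fourth moment, $\|X\|=z_0+o_p(1)$ (Yin, Bai and Krishnaiah, 1988). By the Marchenko–Pastur law, the same holds for $s_j(X)$.
- With all moments finite, $s_j(X)=z_0+O_p(n^{-2/3+\epsilon})$ for each $\epsilon>0$. Also, for deterministic bounded $z\ge z_0+\delta_n$,
$$U'(z^2-XX')^{-1}U=\frac{I}{x+\omega}+o_p(1),\qquad V'(z^2-X'X)^{-1}V=\frac{I}{x+1/\omega}+o_p(1).$$
See Bloemendal et al. (2014, Theorems 2.5 and 2.10, Remarks 2.7 and 2.11).

Assume first that all moments are finite. The second result gives the diagonal blocks of $\mathcal G$. For the off-diagonal blocks, expand $\mathbb E[u'(EE')^lEv]^2$ over pairs of walks of length $2l+1$ from a row to a column. A pair contributes only if every edge is used at least twice. It then visits at most $2l+2$ vertices, because it is either connected with at most $2l+1$ edges or made of two disjoint walks with at most $l$ edges each. The weights $|u_iu_{i'}|$ save one power of $n$ whether or not $i=i'$, and so do the weights from $v$. Hence $u'(XX')^lXv=O_p(n^{-1/2})$.

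The Neumann series now gives $\mathcal G(z)=\Pi(z)+o_p(1)$ for fixed $z-z_0>0$, and equicontinuity gives uniformity. The matrix $\mathcal G(z_0+\delta_n)-\mathcal G(z_0+\epsilon)$ is positive semidefinite wpa1, with trace $O(\sqrt\epsilon)+o_p(1)$. Letting $\epsilon\to0$ proves (iii).

With only four moments, truncate and restandardize the errors to obtain $\bar E$. By the first cited result, $\|E-\bar E\|/\sqrt n\le\epsilon$ wpa1 when the truncation level is high enough. The resolvent identity then transfers the approximation of $\mathcal G$ in (ii) from $\bar E$ to $E$.

Finally, the spectrum of $H$ is bounded wpa1, so the coefficients of $\mathcal G(z)$ in powers of $1/z$ approach those of $\Pi(z)$. This gives $U'(EE')^2U=(T^2+n^2)I+o_p(n^2)$ and its transposed analogue, which proves the last claim in (ii). ∎

The next lemma approximates the objective function globally. Let $\rho(x)=x$ for $x\le1$ and $\rho(x)=2-1/x$ for $x>1$, and put
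$$\Phi_R(X)=\sum_{j\le R}\rho\big(s_j(X)^2\big)+\sum_{j>R}s_j(X)^2 .$$

**Lemma A.3.** *Uniformly over $B\in\mathcal B$,*
$$Q_R(B+E)/n=\|E\|_F^2/n-Rz_0^2+\Phi_R(B/\sqrt n)+o_p\big(1+\Phi_R(B/\sqrt n)\big).$$

*Proof.* Put $b=U'BV/\sqrt n$ and $\tilde b=b+U'EV/\sqrt n$. Complete $W$ to an orthogonal matrix $(W,W_\perp)$, and let
$$\Sigma(z)=W'HW_\perp(z-W_\perp'HW_\perp)^{-1}W_\perp'HW .$$
Take $z>\|H\|$. By the inertia formula for Schur complements, the number $\mathcal N(z)$ of singular values of $(B+E)/\sqrt n$ above $z$ equals the number of positive eigenvalues of
$$\mathcal H(\tilde b)-z+\Sigma(z)=\mathcal H(b)-\mathcal G(z)^{-1}.\tag{A.1}$$

Fix $\epsilon>0$. We claim that $\varepsilon_n=\sup_{z\ge z_0+\epsilon}z\|z-\Sigma(z)-\Pi(z)^{-1}\|$ is $o_p(1)$. For $z$ below a fixed $\bar z$, this follows from Lemma A.2. For $z>\bar z$, both $z\Sigma(z)$ and $z^2-z\Pi(z)^{-1}$ are within $C/\bar z+o_p(1)$ of $\mathrm{diag}(I/\omega,\omega I)$, by Lemma A.2(i). Letting $\bar z\to\infty$ proves the claim.

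The matrix (A.1) therefore lies between the two matrices $\mathcal H(\tilde b)-\mathrm{diag}(a_1I,a_2I)$ with $a_1=(x+\omega\pm\varepsilon_n)/z$ and $a_2=(x+1/\omega\pm\varepsilon_n)/z$. Such a matrix has one positive eigenvalue for each $s_j(\tilde b)^2>a_1a_2$, and $|a_1a_2-x|\le3\varepsilon_n$ wpa1. So, for all $z\ge z_0+\epsilon$,
$$\#\{j:s_j(\tilde b)^2>x(z)+3\varepsilon_n\}\le\mathcal N(z)\le\#\{j:s_j(\tilde b)^2>x(z)-3\varepsilon_n\}.$$
The function $\chi(x)=z_0^2+x-\rho(x)$ is nondecreasing and 1-Lipschitz, and $\chi(x(z))=z^2$. Weyl's inequality also gives $s_j(B+E)\ge s_{j+\dim\mathcal U}(E)=\sqrt n(z_0+o_p(1))$. Since $\epsilon$ is arbitrary,
$$s_j(B+E)^2/n=\chi\big(s_j(\tilde b)^2\big)+o_p(1),\qquad j\le R .$$
Subtract these terms from $\|B+E\|_F^2/n=\|E\|_F^2/n+\|\tilde b\|_F^2+o_p(1)$. This yields the claim with $\Phi_R(\tilde b)$. To replace $\tilde b$ with $b$, use $\tilde b-b=o_p(1)$ and the Lipschitz continuity of $s\mapsto\rho(s^2)$. ∎

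For the local analysis, fix $\epsilon\in(0,1)$ and a sequence $a_n\to\infty$, and let
$$\mathcal B_r=\{B\in\mathcal B:\ s_r(B)\ge a_n\sqrt n,\ \|B_2\|\le(1-\epsilon)\sqrt n\}.$$
Double subscripts denote blocks relative to $P_1$ and $P_2$. For instance, $E_{12}=P_1E(I-P_2)$.

**Lemma A.4.** *Let $r<j\le R$. Uniformly over $B\in\mathcal B_r$, every pair of unit singular vectors $(\xi,\zeta)$ for $s_j(B+E)$ satisfies*
$$\|P_U\xi\|+\|P_V\zeta\|+(\|B'\xi\|+\|B\zeta\|)/\sqrt n=O_p(n^{-3/10}).\tag{A.2}$$
*Moreover, $s_j(B+E)^2=s_{j-r}(E_{22})^2+o_p(\|B_2\|+n/S)$, and $s_{j-r}(E_{22})^2$ is Lipschitz in $(P_1,P_2)$ with constant $o_p(\sqrt n)$.*

*Proof.* Take $z=z_0+\delta_n$. By Lemma A.2(iii), multiplying (A.1) on both sides by $\Pi(z_0)^{1/2}$ gives $\mathcal H(b)-I+o_p(1)$. Wpa1 this matrix has exactly $r$ positive eigenvalues and none in $(-\epsilon/2,\epsilon/2)$. Together with Weyl's inequality, the count shows that $s=s_j(B+E)/\sqrt n$ satisfies $|s-z_0|\le\delta_n$.

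Let $y=(\xi',\zeta')'$. The eigenvector equation is $(z-H)y=W\mathcal H(b)W'y+(z-s)y$. It gives
$$\big(\mathcal G(z)^{-1}-\mathcal H(b)\big)W'y=(z-s)\,\mathcal G(z)^{-1}W'(z-H)^{-1}y .$$
Since $\|W'(z-H)^{-1}\|^2\le\|\mathcal G(z)\|/(z-\|H\|)=O_p(1/\delta_n)$, the right side is $O_p(\delta_n^{1/2})$. The matrix on the left has a bounded inverse. Hence $W'y$, and then $\mathcal H(b)W'y$, are $O_p(\delta_n^{1/2})$. This is (A.2).

Along an analytic path in $\mathcal B_r$, the function $s_j(B+E)$ is piecewise analytic by Rellich's theorem. Its derivative is $\xi'\dot B\zeta$ for some singular pair. We apply (A.2) to three paths.

- Along $B_1+tB_2$ with $0\le t\le1$, the derivative is $O_p(n^{-3/5}\|B_2\|)$.
- Along $tB_1$ with $t\ge1$, it is at most $\|P_1\xi\|\|B_1\zeta\|=O_p(n^{2/5}/(t^2S))$ in absolute value. The singular value tends to $s_{j-r}(E_{22})$ as $t\to\infty$, by Lemma A.1.
- Along $e^{t\Theta_1}B_1e^{-t\Theta_2}$, with $\Theta_1,\Theta_2$ skew-symmetric and supported on $\mathcal U,\mathcal V$, the derivative is $O_p(n^{-1/10})(\|\Theta_1\|+\|\Theta_2\|)$, whatever the scale of $B_1$.

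Multiply these bounds by $2s_j(B+E)=O_p(\sqrt n)$ and integrate. The first two paths give the approximation. For the Lipschitz bound, use the third path and send the scale of $B_1$ to infinity. Rotating through the principal angles joins any two projections of equal rank, with $\|\Theta\|$ at most $\pi/2$ times their distance. ∎

**Lemma A.5.** *Let $r\le R$. Uniformly over $B\in\mathcal B_r$,*
$$\begin{aligned}Q_R(B+E)={}&\|B_2\|_F^2+2\langle B_2,E\rangle+\mathrm{tr}(M_1\Xi_1)+\mathrm{tr}(M_2\Xi_2)\\&+\mathcal I(P_1,P_2)+f(B)+o_p(\|B_2\|),\end{aligned}$$
*where $\mathcal I$ is Lipschitz with constant $o_p(\sqrt n)$ and $f(B)=O_p(n^2/S^2)$. If in addition $S\ge cn$, then*
$$f(B)=\|P_1EP_2\|_F^2-2\,\mathrm{tr}(B_1^+\Omega)-n^2\|B_1^+\|_F^2+o_p(1),$$
*and the residual $\Delta_R$ from a best rank-$R$ approximation to $B+E$ satisfies $P_U\Delta_RP_V=B_2+O_p(1)$.*

*Proof.* By Lemma A.4, it suffices to treat $R=r$ with a constant $\mathcal I$. Let $G$ be the best rank-$r$ approximation to $B+E$. Put $\Delta=B+E-G$ and $J=E-\Delta=G-B$, which are both $O_p(\sqrt n)$. The identities $G'\Delta=0$ and $\Delta G'=0$ give
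$$P_1\Delta=-(B_1^+)'J'\Delta,\qquad \Delta P_2=-\Delta J'(B_1^+)' .\tag{A.3}$$
So $\Delta_{11}$, $\Delta_{12}$ and $\Delta_{21}$ are $O_p(n/S)$. It follows that $G_{11}=B_1+O_p(n/S)$ is invertible as an $r\times r$ block, with inverse $O_p(1/S)$. As $G$ has rank $r$, we get $G_{22}=G_{21}G_{11}^{-1}G_{12}=O_p(n/S)$, where $G_{12}=E_{12}-\Delta_{12}$ and $G_{21}=E_{21}-\Delta_{21}$.

Using $\Delta_{22}=B_2+E_{22}-G_{22}$, we obtain
$$\begin{aligned}\|\Delta\|_F^2={}&\|B_2+E_{22}\|_F^2-2\langle B_2,G_{22}\rangle-2\,\mathrm{tr}(G_{11}^{-1}G_{12}E_{22}'G_{21})\\&+\|G_{22}\|_F^2+\|\Delta_{11}\|_F^2+\|\Delta_{12}\|_F^2+\|\Delta_{21}\|_F^2 .\end{aligned}\tag{A.4}$$
Up to a term free of $B$, $\|E_{22}\|_F^2$ equals $\mathrm{tr}(M_1\Xi_1)+\mathrm{tr}(M_2\Xi_2)+\|P_1EP_2\|_F^2$. Both $M_1G_{21}$ and $G_{12}M_2$ are $O_p(n/S)$, so $\langle B_2,G_{22}\rangle=O_p(n^{5/2}/S^3)=o_p(n^2/S^2)$. Lemma A.2(i) gives
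$$E_{12}E_{22}'E_{21}=P_1\Omega P_2+O_p(\sqrt n)=O_p(n),$$
so the trace in (A.4) is $O_p(n^2/S^2)$. The last four terms involve matrices of rank at most $r$ and have the same order. This proves the first claim.

Now let $S\ge cn$. Then $\Delta=B_2+E_{22}+O_p(1)$, which gives the claim about the residual. Also, (A.3) gives $\Delta_{11}=o_p(1)$ and
$$\Delta_{12}=-(B_1^+)'E_{21}'E_{22}+o_p(1),\qquad \Delta_{21}=-E_{22}E_{12}'(B_1^+)'+o_p(1).$$
Since $G_{11}^{-1}=B_1^++O_p(n^{-2})$, the trace in (A.4) equals $\mathrm{tr}(B_1^+\Omega)+\|\Delta_{12}\|_F^2+\|\Delta_{21}\|_F^2+o_p(1)$. Finally, $E_{21}'E_{22}=P_2\Xi_2+O_p(\sqrt n)$ and $E_{22}E_{12}'=\Xi_1P_1+O_p(\sqrt n)$. By Lemma A.2, each of $\|\Delta_{12}\|_F^2$, $\|\Delta_{21}\|_F^2$ and $\|G_{22}\|_F^2$ equals $n^2\|B_1^+\|_F^2+o_p(1)$. Substituting in (A.4) completes the proof. ∎

For Propositions 1 and 2, put $\beta=\alpha-\gamma$, $B=\Gamma-\beta d\tau'$ and $Q(\beta)=Q_R(B+E)$. A hat on a vector denotes its unit normalization. If $\tilde d\ne0$, let $\hat d=\tilde d/\|\tilde d\|$, and otherwise let $\hat d$ be any unit vector orthogonal to $\Lambda$. Define $\hat\tau$ from $\tilde\tau$ and $F$ in the same way. Except in Proposition 2(c), take $\mathcal U=\mathrm{span}(\Lambda,\hat d)$, $\mathcal V=\mathrm{span}(F,\hat\tau)$ and $r=k$. Bounds that are uniform in real $\beta$ extend to $\beta=\infty$ by continuity.

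### Proof of Proposition 1

By passing to subsequences and transposing, we may assume $q\le p$. Condition (1) then reads $n^{3/2}pq^2\to\infty$.

*Sufficiency.* The condition implies $\sqrt n\,p\to\infty$ and $n^2p^2q^2/(\sqrt n\,p)\to\infty$. We first derive three deterministic bounds.

Write $B=(\Lambda,d)(F,-\beta\tau)'$. The smallest singular value of $(\Lambda,d)$ is at least $cp\sqrt N$, so $s_k(B)\ge cnp$. Taking determinants gives $\prod_{j\le k+1}s_j(B)\ge c|\beta|n^{k+1}pq$. On the other hand, $s_1(B)\le C(1+|\beta|)n$ and $s_2(B)\le Cn$. Hence
$$S\ge cnp,\qquad \|B_2\|\ge c\,\frac{|\beta|}{1+|\beta|}\,\frac{n^2pq}{S}.\tag{A.5}$$
Next, $M_\tau\hat\tau=\hat\tau+O(q)$ and $BM_\tau\hat\tau=\Gamma M_\tau\hat\tau=O(nq)$. Therefore $\|P_2\hat\tau\|=O(nq/S)$. With the transposed argument, this gives
$$M_1=\hat d\hat d'+O(np/S),\qquad M_2=\hat\tau\hat\tau'+O(nq/S).\tag{A.6}$$

Since $S/\sqrt n\to\infty$, we have $\Phi_R(B/\sqrt n)\ge2k-o(1)+\rho(\|B_2\|^2/n)$, whereas $\Phi_R(\Gamma/\sqrt n)\le2k$. Lemma A.3 thus gives, for each $\epsilon\in(0,1)$ and wpa1,
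$$Q(\beta)-Q(0)\ge\epsilon^2n/2\quad\text{whenever }\|B_2\|\ge\epsilon\sqrt n .\tag{A.7}$$
When $\|B_2\|\le\sqrt n/2$, Lemma A.5 and (A.6) give
$$Q(\beta)-Q(0)\ge\|B_2\|^2-O_p\big(\|B_2\|+\sqrt n\,p\,(n/S)+(n/S)^2\big).$$
Fix $\delta>0$. For $|\beta|\ge\delta$, (A.5) gives $\|B_2\|^2\ge c\,n^2p^2q^2(n/S)^2$, which dominates all three error terms. So $|\hat\beta|<\delta$ wpa1.

*Necessity.* Pass to a subsequence on which $n^{3/2}pq^2$ is bounded and $\lambda_n=1+\sqrt n\,p$ is either bounded or divergent. Then $q\to0$ and $n^2p^2q^2=O(\lambda_n)$.

Let $|\beta|\le\beta_0$ for a small constant $\beta_0$. Then $S\ge cn$ and $B_1^+=\Gamma^++O(|\beta|/n)$. Since $P_1\hat d=(B_1^+)'B'\hat d=-\beta\|\tilde d\|(B_1^+)'\tau$, and similarly for $P_2\hat\tau$,
$$M_1\hat d=\hat d+\beta\|\tilde d\|g+O(p\beta^2),\qquad M_2\hat\tau=\hat\tau+\beta\|\tilde\tau\|h+O(q\beta^2).$$
These vectors span the ranges of $M_1$ and $M_2$. Moreover, $\hat d'B_2\hat\tau=-\beta\|\tilde d\|\tau'M_2\hat\tau$, so $B_2=-\beta\tilde d\tilde\tau'+O(npq\beta^2)$.

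If $\lambda_n$ is bounded, then $p\to0$ and $B_1=\Gamma-\beta P_\Lambda d\tau'P_F+o(n)$. The Sherman–Morrison formula then gives $nB_1^+=n\Gamma^++\beta nhg'+O(\beta^2)+o(1)$. Lemma A.5 yields
$$Q(\beta)-Q(0)=2\beta Z_n+O_p(\lambda_n)\beta^2+o_p(\lambda_n),\tag{A.8}$$
where
$$Z_n=-\tilde d'E\tilde\tau+\tilde d'\Xi_1g+\tilde\tau'\Xi_2h-g'\Omega h-n^2\langle\Gamma^+,hg'\rangle=O_p(\lambda_n).$$
If $\lambda_n\to\infty$, then (A.8) still holds, because $f(B)$ and the last two terms of $Z_n$ are $O_p(1)$.

Suppose that $\hat\beta\xrightarrow{p}0$. Then $Q(\hat\beta)-Q(0)=o_p(\lambda_n)$. Comparing with $Q(\pm\beta)$ gives $|Z_n|\le O_p(\lambda_n)\beta+o_p(\lambda_n)$ for each fixed $\beta\in(0,\beta_0]$, with an $O_p$ term that does not depend on $\beta$. Hence $Z_n=o_p(\lambda_n)$. We show that this is impossible.

By regularity, the entries of $g$ and $h$ are $O(1/n)$. The diagonals of $\Xi_1$ and $\Xi_2$ therefore contribute only $O_p(p)$ to $Z_n$. With Lemma A.2(i), this shows that $Z_n=Z_n^*+o_p(\lambda_n)$, where $Z_n^*$ is a multilinear polynomial of degree at most three in the errors.

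Distinct monomials are orthogonal. Those of the form $e_{it}e_{lt}$ come only from $\tilde d'\Xi_1g$, and have total variance $(1+o(1))T\|\tilde d\|^2\|g\|^2\asymp np^2$. The cubic monomials have total variance $(N-1)(T-1)\|g\|^2\|h\|^2$, which is bounded away from zero when $p\to0$. Hence $\mathbb E(Z_n^*)^2\ge c\lambda_n^2$.

Bonami's lemma states that a multilinear polynomial $X$ of degree at most $l$ satisfies $\mathbb EX^4\le C^l(\mathbb EX^2)^2$. Its usual proof applies here. Write $X=X_0+e_{it}X_1$, so that $\mathbb EX^4\le\mathbb EX_0^4+C_0\,\mathbb E(X_0^2X_1^2+X_1^4)$ for some $C_0\ge1$. Then use the Cauchy–Schwarz inequality and induction on the number of variables, with $C=C_0^2$. The Paley–Zygmund inequality now gives $\Pr(|Z_n^*|\ge c\lambda_n)\ge c$, a contradiction. ∎

### Proof of Proposition 2

By regularity, the unit vectors in the central limit theorems below have entries $O(n^{-1/2})$.

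*(a)* By (A.5) and (A.7), $\hat\beta=o_p(n^{-1/2})$. Choose $\epsilon_n\to0$ so slowly that $|\hat\beta|\le\epsilon_nn^{-1/2}$ wpa1 and $\epsilon_n\sqrt n\to\infty$. On this range, Lemma A.1 shows that $P_1$ and $P_2$ vary by $o(n^{-1/2})$ and that $nB_1^+$ varies by $o(1)$. It also gives $B_2=\eta(\hat d\hat\tau'+o(1))$, where $\eta=-npq\beta$. By Lemma A.5,
$$Q(\beta)=\text{const}+\eta^2+2\eta\,\hat d'E\hat\tau+o_p(1+\eta^2).\tag{A.9}$$
So $\hat\eta=-\hat d'E\hat\tau+o_p(1)$, which is asymptotically standard normal by Lindeberg's theorem.

*(b)* Here $q^2=O(n^{-3/2})$. The deterministic bounds (A.5) and (A.6) give $S\ge cn$ and $M_2=\hat\tau\hat\tau'+o(1)$ for all $\beta$. Define $\varphi$ modulo $\pi$ by
$$\cot\varphi=\frac{1/\beta-\kappa}{\|\tilde d\|\|g\|}.$$
This is a homeomorphism from the extended line onto a circle. Put $w=\hat d\cos\varphi+\hat g\sin\varphi$, which is a unit vector. From $g'\Gamma=\tau'P_F$ and $g'd=\kappa$, we get $\beta w'd=\sin\varphi/\|g\|$ and
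$$w'B=-\tilde\tau'\sin\varphi/\|g\|=O(nq).$$
Thus $\|P_1w\|=O(q)$ and $M_1=ww'+o(1)$. Since $w'B_2=w'BM_2$, we also have $\|B_2\|^2/\sqrt T=2\mu\sin^2\varphi+o(1)$. Lemma A.5 gives, uniformly on the circle,
$$\big(Q(\beta)-\text{const}\big)/\sqrt T=w'\Xi_1w/\sqrt T+2\mu\sin^2\varphi+o_p(1).$$

Let $O=(\hat d,\hat g)$. Then $O'\Xi_1O=\sum_t(y_ty_t'-I_2)$, where the columns $y_t$ of $O'E$ are iid. They converge in law to $N(0,I_2)$, and their fourth moments converge too, because their fourth cumulants are $O(1/N)$. So $\|y_t\|^4$ is uniformly integrable and Lindeberg's theorem applies. The limit of $O'\Xi_1O/\sqrt T$ has independent centered normal entries on and above the diagonal, with variances 2 and 1 respectively.

Up to a constant, the criterion therefore converges weakly in the supremum norm to
$$-(\mu+Z_1)\cos2\varphi-Z_2\sin2\varphi .$$
Its minimizer is almost surely unique and satisfies $2\varphi=\arg(\mu+Z_1+\mathrm iZ_2)$. The argmin theorem gives the claim. For $\mu=0$ the angle is uniform, so its cotangent is standard Cauchy. The last statement follows by transposition.

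*(c)* Take $\mathcal U=\mathrm{span}(\Lambda)$, $\mathcal V=\mathrm{span}(F)$ and $r=k-1$. Reparametrize by $\eta=(1/\beta-\kappa)/(\|g\|\|h\|)$. By continuity we may ignore the points $\eta=0$ and $\beta=\infty$. Weyl's inequality gives $s_{k-1}(B)\ge s_k(\Gamma)\ge cn$, and the Sherman–Morrison formula gives
$$B_1^++B_2^+=B^+=\Gamma^++\hat h\hat g'/\eta .\tag{A.10}$$
So $1/\|B_2\|=1/|\eta|+O(1/n)$. It follows that $\Phi_R(B/\sqrt n)\le2(k-1)+o(1)$ for bounded $\eta$, whereas $\Phi_R(B/\sqrt n)\ge2(k-1)+\rho(\epsilon^2)-o(1)$ for $|\eta|\ge\epsilon\sqrt n$. Lemma A.3 gives $\hat\eta=o_p(\sqrt n)$.

Let $|\eta|\le\epsilon_n\sqrt n$, with $\epsilon_n\to0$ slowly. By (A.10), the rank-one matrix $\eta B_2^+$ equals $\hat h\hat g'+O(|\eta|/n)$. Hence $B_2/\eta$, $M_1$ and $M_2$ are within $O(|\eta|/n)=o(n^{-1/2})$ of $\hat g\hat h'$, $\hat g\hat g'$ and $\hat h\hat h'$. Also,
$$nB_1^+=nP_2B^+P_1=nP_2\Gamma^+P_1+O(|\eta|/n),$$
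which varies by $o(1)$. Lemma A.5 now gives (A.9) with $\hat g'E\hat h$ in place of $\hat d'E\hat\tau$. So $\hat\eta=-\hat g'E\hat h+o_p(1)\Rightarrow Z$. ∎

### Proof of Proposition 3

Now let $B=\Lambda_0F_0'+A-\alpha D$, $\mathcal U=\mathrm{span}(\Lambda_0,A,d)$ and $\mathcal V=\mathrm{span}(F_0,A',\tau)$. Write $D^\perp=\|D^\perp\|uv'$ with unit vectors $u,v$, and put $\theta=(\alpha-\alpha^*)\|D^\perp\|/\sqrt n$. Then $u'Kv=0$. Define
$$\Psi(\theta)=\Phi_{R-k_0}(K-\theta uv')=\|K\|_F^2+\theta^2-\sum_{j\le R-k_0}(s_j-1/s_j)_+^2,$$
where $s_j=s_j(K-\theta uv')$. If $m=O(n)$, we claim that, uniformly in $\alpha$,
$$\mathrm{SSE}(\alpha)/n=\text{const}+\Psi(\theta)+o_p(1).\tag{A.11}$$

For $|\alpha|\sqrt m\le n^{2/3}$, apply Lemma A.1 with $L=\Lambda_0F_0'$. The first $k_0$ singular values of $B$ exceed $cn$, and the others are within $O(n^{1/3})$ of those of $A^\perp-\alpha D^\perp$.

For larger $|\alpha|$, apply the lemma to $B$ with $L=\Lambda_0F_0'-\alpha D$, and to $A^\perp-\alpha D^\perp$ with $L=-\alpha D^\perp$. The first $k_0+1$ singular values of the former and the first of the latter exceed $cn^{2/3}$. In both cases, the others are within $O(n^{1/3})$ of those of $M_{(\Lambda_0,d)}AM_{(F_0,\tau)}$.

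Since $s_{k_0+2}(B)\le\|A\|=O(\sqrt n)$, it follows that $\Phi_R(B/\sqrt n)=2k_0+\Psi(\theta)+o(1)$ and that this quantity is bounded. Lemma A.3 gives (A.11).

*(a)* Let $\|K\|\le\bar s<1$. By Weyl's inequality, only $s_1$ can exceed one. Suppose it does. For a suitable sign, $y=(u',\pm v')'/\sqrt2$ satisfies $\mathcal H(-\theta uv')\preceq|\theta|yy'$ and $y'\mathcal H(K)y=0$. The largest eigenvalue $t$ of $\mathcal H(K)+|\theta|yy'$ is thus at least $s_1$, and it solves
$$1=|\theta|\,y'(t-\mathcal H(K))^{-1}y\le\frac{|\theta|\,t}{t^2-\bar s^2}.$$
The inequality uses $(t-a)^{-1}\le(t+a)/(t^2-\bar s^2)$ for $|a|\le\bar s$. So $|\theta|\ge s_1-\bar s^2/s_1$, which gives $\theta^2-(s_1-1/s_1)^2\ge(1-\bar s^2)^2$. In all cases,
$$\Psi(\theta)-\Psi(0)\ge\min\{\theta^2,(1-\bar s^2)^2\}.$$
By (A.11), $\hat\theta=o_p(1)$.

At $\alpha=\hat\alpha$, Lemma A.1 with $r=k_0$ gives $B_2=A^\perp-\hat\alpha D^\perp+O_p(1)$. So $B\in\mathcal B_{k_0}$ wpa1, with $\epsilon=(1-\bar s)/2$. The least-squares residual is orthogonal to $D$, and Lemma A.5 yields
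$$0=\langle D,\Delta_R\rangle=(\alpha^*-\hat\alpha)\|D^\perp\|^2+O_p(\sqrt m).$$
This proves (a).

*(b)* Choose the sign of $\theta$ opposite to that of $(\xi'u)(v'\zeta)$. Then $s_1\ge\xi'(K-\theta uv')\zeta\ge\|K\|+c|\theta|$. The derivative of $(s-1/s)^2$ is bounded away from zero for $s\ge\|K\|$. At $\theta=0$, only the first term of the sum in $\Psi$ is nonzero. Hence $\Psi(\theta)-\Psi(0)\le\theta^2-c|\theta|$, and $\Psi(0)-\inf\Psi$ is bounded away from zero.

Since $\|K\|=O(1)$, the functions $\Psi$ are uniformly Lipschitz near zero. By (A.11), $|\hat\theta|\ge c$ wpa1. The claim follows from $\|D^\perp\|^2\le m=O(n)$.

*(c)* Put $k=k_0+k_\alpha$. The matrix $B$ equals $\mathrm{diag}(nI_{k_0},\sqrt mI_{k_\alpha},(\gamma-\alpha)\sqrt m)$, multiplied on the left by the first matrix in the statement and on the right by the transpose of the second. So $s_k(B)\ge c\sqrt m$ and $s_{k+1}(B)\ge c\sqrt m\min\{|\alpha-\gamma|,1\}$. Therefore
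$$\Phi_R(B/\sqrt n)\ge2k-o(1)+\rho\Big(c\,\frac mn\min\{(\alpha-\gamma)^2,1\}\Big),$$
whereas $\Phi_R(B/\sqrt n)\le2k$ at $\alpha=\gamma$. Lemma A.3 gives $(m/n)(\hat\alpha-\gamma)^2=o_p(1)$. ∎
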